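# The positive semidefinite Procrustes problem is universal for semidefinite least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The positive semidefinite Procrustes (PSDP) problem asks for a symmetric positive semidefinite matrix $A$ minimizing the Frobenius norm of $AX-B$. If $X$ is square and its singular values are all equal, one eigenvalue decomposition solves it. We show that with two distinct singular values it can already reproduce every semidefinite least squares problem. Given such a problem, strictly convex, with $N$ unknowns and $m$ equations, we write down $X=\operatorname{diag}(\kappa I,I)$ and $B$ of order $O(N+m)$ such that the leading block of the Procrustes solution is within $\epsilon$ of the required solution. The number $\kappa$ is polynomial in $1/\epsilon$ and in the dimensions, norms and conditioning of the data. It follows that the PSDP problem is P-complete and that semidefinite feasibility reduces to it. Unless PSPACE = EXP, it cannot be solved by a number of standard matrix operations that is polylogarithmic in the dimension, the condition number and $1/\epsilon$. Unconditionally, an exact formula in radicals and eigenvalue decompositions must use matrices of exponential order.

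## 1 Introduction

Let $X$ and $B$ be real matrices of the same size, with $n$ rows. The PSDP problem with data $(X,B)$ is
$$
\inf_{A\in\mathcal S^n,\ A\succeq0}\|AX-B\|^2, \tag{$\mathcal P$}
$$
where $\mathcal S^n$ is the space of real symmetric matrices of order $n$ and $\|\cdot\|$ is the Frobenius norm. It arises, for instance, when the compliance matrix of an elastic structure is estimated from measurements. Its study goes back to Allwright [1] and Woodgate [29].

Two neighbouring problems have closed-form solutions, both given by Higham. For $X=I$, one replaces the negative eigenvalues of $(B+B^T)/2$ by zero [15]. If $A$ is only required to be symmetric, one singular value decomposition suffices for every $X$ [16].

Gillis and Sharma [11] reduce $(\mathcal P)$ to the case where $X$ is square, diagonal and positive definite, and they leave the analytic solution of that case open. They solve it by a fast gradient method with rate $1-1/\kappa$, where $\kappa$ is the condition number of $X$. For large $\kappa$, they initialize the method by splitting $X$ into well-conditioned diagonal blocks. The method of Li and Lim [20] has a similar dependence on $\kappa$. Extensions to nonsymmetric matrices and to other norms appear in [2, 12, 28].

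These methods exploit the fact that $(\mathcal P)$ is a very special semidefinite least squares problem. Its Hessian acts on a space of dimension $n(n+1)/2$, yet after the reduction it is described by $n$ numbers. This suggests a converse question: *which semidefinite least squares problems can be expressed as PSDP problems?*

We show that all of them can, to any accuracy, with
$$
X=X_\kappa:=\begin{bmatrix}\kappa I_s&0\\0&I_s\end{bmatrix},\qquad n=2s,\quad \kappa\ge1 .
$$
For these matrices, both subproblems in the splitting of [11] have condition number one. All the difficulty therefore lies in their coupling.

We know of no earlier hardness result for $(\mathcal P)$. Shu [27] recently proved that the unbalanced orthogonal Procrustes problem is NP-hard, but that problem is not convex. Closer in spirit is the work of Kyng and Zhang [19], who show that certain structured linear systems are as hard as general ones.

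**Notation.** We write $\mathbb R^{n,m}$ for the real $n\times m$ matrices, $\|\cdot\|_2$ for the spectral norm, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\operatorname{sym}M=(M+M^T)/2$. The leading principal submatrix of $A$ of order $d$ is $A_{[d]}$. A quadratic form $q(\cdot)$ has bilinear form $q(\cdot,\cdot)$. When $X$ is invertible, $\hat A=(\hat a_{ij})$ denotes the unique solution of $(\mathcal P)$.

### 1.1 Contributions and outline of the paper

Section 2 contains four elementary lemmas.

In Section 3, we prove the universality theorem (Theorem 3.1). The reduction is explicit, has linear dimension, and produces a polynomially bounded condition number.

In Section 4, we derive its consequences.

- The PSDP problem is P-complete. Unless PSPACE = EXP, it cannot be solved in polylogarithmically many standard matrix operations, even when the bound may depend on $\log\kappa$ (Theorem 4.2 and Remark 4.3).
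- Exact semidefinite feasibility reduces to it with polynomially many arithmetic operations (Theorem 4.4).
- An exact solution by radicals and eigenvalue decompositions requires matrices of order $2^{\Omega(n)}$ (Theorem 4.5).

## 2 Preliminary results

Let $q$ be a positive definite quadratic form, $\ell$ a linear form, and $\mathcal K$ a closed convex cone. Recall that the unique minimizer $\hat y$ of $q-2\ell$ over $\mathcal K$ is characterized by
$$
q(\hat y,y)\ge\ell(y)\ \text{ for all }y\in\mathcal K,\qquad q(\hat y)=\ell(\hat y). \tag{2.1}
$$
The first two lemmas are standard consequences.

**Lemma 2.1.** *Let $\tilde q$ be a quadratic form with $|\tilde q-q|\le\eta q$, where $\eta\le1/2$, and let $\bar y$ minimize $\tilde q-2\ell$ over $\mathcal K$. Then $q(\bar y-\hat y)^{1/2}\le2\eta\,q(\hat y)^{1/2}$.*

**Proof.** Put $e=\bar y-\hat y$. By (2.1), $\tilde q(\bar y,e)\le\ell(e)\le q(\hat y,e)$. Hence
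$$
\tfrac12q(e)\le\tilde q(e)\le(q-\tilde q)(\hat y,e)\le\eta\,q(\hat y)^{1/2}q(e)^{1/2}.\qquad\square
$$

**Lemma 2.2.** *Let $X$ be invertible. If $A\succeq0$ and $S:=\operatorname{sym}((AX-B)X^T)\succeq0$, then $\|(A-\hat A)X\|^2\le\langle A,S\rangle$.*

**Proof.** Define $\hat S$ from $\hat A$ in the same way. By (2.1), $\hat S\succeq0$ and $\langle\hat A,\hat S\rangle=0$. Therefore $\|(A-\hat A)X\|^2=\langle A-\hat A,S-\hat S\rangle\le\langle A,S\rangle$. $\square$

The next lemma lets the semidefinite cone imitate a cone in which some entries are free and others are zero. Such staircase patterns are familiar from critical cones [5] and facial reduction [7].

Let $h\in\mathbb Z^n$ be such that $h_i+h_j=0$ exactly when $i,j\le d$. For $\tau\ge1$, define
$$
\mathcal K_h=\{\Delta\in\mathcal S^n:\ \Delta_{[d]}\succeq0,\ \ \Delta_{ij}=0\text{ if }h_i+h_j<0\},\qquad D_h=\operatorname{diag}(\tau^{4h_i-1}).
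$$
The dual cone of $\mathcal K_h$ is $\mathcal K_{-h}$.

**Lemma 2.3.** *Let $\Delta\in\mathcal K_h$ and $\Gamma\in\mathcal K_{-h}$ satisfy $\langle\Delta,\Gamma\rangle=0$ and $\|\Delta\|,\|\Gamma\|\le\rho$, where $1\le\rho\le\tau$. Then*
$$
\Delta+D_h\succeq0,\qquad\Gamma+D_{-h}\succeq0,\qquad\langle\Delta+D_h,\Gamma+D_{-h}\rangle\le3n\rho/\tau .
$$

**Proof.** With $T=\operatorname{diag}(\tau^{-2h_i})$, we have
$$
T(\Delta+D_h)T=\operatorname{diag}(\Delta_{[d]},0)+E+\tau^{-1}I,
$$
where $E_{ij}=\tau^{-2(h_i+h_j)}\Delta_{ij}$ if $h_i+h_j\ge1$, and $E_{ij}=0$ otherwise. Since $\|E\|\le\rho/\tau^2\le1/\tau$, the first claim follows. The second is the first with $-h$ in place of $h$.

As $\Delta_{ii}=0$ when $h_i<0$, we have $\langle\Delta,D_{-h}\rangle\le n\rho/\tau$. Likewise $\langle D_h,\Gamma\rangle\le n\rho/\tau$. Finally, $\langle D_h,D_{-h}\rangle=n/\tau^2$. $\square$

The last lemma shows how two singular values generate a rich family of entrywise weights.

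**Lemma 2.4.** *Let $\alpha,\beta\in\mathbb R^s$ with all $\alpha_i>0$, and let*
$$
W=\begin{bmatrix}\sqrt\kappa\operatorname{diag}(\alpha)\\ \operatorname{diag}(\beta)\end{bmatrix},\qquad
\gamma_{ij}=\alpha_i^2\alpha_j^2+\beta_i^2\beta_j^2+\frac{2\kappa}{\kappa^2+1}\,(\alpha_i^2\beta_j^2+\beta_i^2\alpha_j^2).
$$
*Then, for every $H\in\mathcal S^s$,*
$$
\min\{\|AX_\kappa\|^2:\ A\in\mathcal S^{2s},\ W^TAW=H\}=\sum_{i,j}H_{ij}^2/\gamma_{ij}.
$$

**Proof.** For $i,j\le s$, write $(a_1,a_2,a_3,a_4)=(A_{ij},A_{s+i,s+j},A_{i,s+j},A_{s+i,j})$. The objective is the sum over $(i,j)$ of
$$
\kappa^2a_1^2+a_2^2+\tfrac{\kappa^2+1}2(a_3^2+a_4^2),
$$
and the constraint indexed by $(i,j)$ is
$$
\kappa\alpha_i\alpha_ja_1+\beta_i\beta_ja_2+\sqrt\kappa\,\alpha_i\beta_ja_3+\sqrt\kappa\,\beta_i\alpha_ja_4=H_{ij}.
$$
By the Cauchy–Schwarz inequality, the minimum of this summand is $H_{ij}^2/\gamma_{ij}$. The minimizers for $(i,j)$ and $(j,i)$ differ by exchanging $a_3$ and $a_4$, so together the minimizers form a symmetric matrix. $\square$

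## 3 Universality of the PSDP problem

Let $\mathcal V\subseteq\mathcal S^d$ be the space of block diagonal matrices with prescribed block sizes $d_1,d_2,\dots$. Put $N=\sum d_i^2$, and let $\operatorname{vec}Z\in\mathbb R^N$ list the entries of the diagonal blocks of $Z$. The general semidefinite least squares problem is
$$
\min_{Z\in\mathcal V,\ Z\succeq0}\|F\operatorname{vec}Z-b\|^2,\qquad F\in\mathbb R^{m,N},\quad b\in\mathbb R^m. \tag{$\mathcal L$}
$$
A single block gives the full semidefinite cone. Blocks of size one give nonnegative least squares.

**Theorem 3.1.** *Let $\mu\ge\max\{26,N,m,\|F\|,\|b\|\}$ be such that $\|Z\|\le\mu\|F\operatorname{vec}Z\|$ for all $Z\in\mathcal V$, and let $\hat Z$ solve $(\mathcal L)$. Put*
$$
n=2(4d+8N+m+1),\qquad\kappa=\mu^{1584}.
$$
*There is a matrix $B\in\mathbb R^{n,n}$ with $\|B\|\le\kappa^{91}$ such that the solution of $(\mathcal P)$ with data $(X_\kappa,B)$ satisfies*
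$$
\|\hat A_{[d]}-\hat Z\|\le1/\mu .
$$
*The entries of $B$ are polynomials, with rational coefficients, in $\mu$, $1/\mu$ and the entries of $F$ and $b$.*

The exponents are chosen to keep the estimates short. If $(\mathcal L)$ is strictly convex, every sufficiently large $\mu$ is admissible. Otherwise one first adds a small multiple of $\|Z\|^2$ to the objective, as we do in Section 4.

The proof has two parts. We first embed coupled matrix equations in $(\mathcal P)$. We then show that five such equations suffice to express $(\mathcal L)$.

### 3.1 Coupled matrix equations

Let $U_1,V_1,\dots,U_K,V_K$ be matrices with $p$ rows, let $C\in\mathcal S^p$, and let $1\le d\le p$. Consider
$$
\min_{Y\in\mathcal S^p,\ Y_{[d]}\succeq0}\ q(Y)-2\langle C,Y\rangle,\qquad q(Y)=\sum_{k=1}^K\|U_k^TYV_k\|^2. \tag{3.1}
$$
This includes the least squares solution of the equations $U_k^TYV_k=C_k$. Put
$$
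R=[\,I_p\ \ R'\,]=[\,I_p\ \ U_1\ \ V_1\ \cdots\ U_K\ \ V_K\,]\in\mathbb R^{p,s},\qquad n=2s\ge6 .
$$

**Theorem 3.2.** *Let $t\ge\max\{n,\|R\|,\|C\|\}$ be such that $\|Y\|^2\le t^2q(Y)$ for all $Y\in\mathcal S^p$, and let $\hat Y$ solve (3.1). Let $\kappa=t^{24(K+1)}$, and define $B$ by (3.2) below. Then $\|B\|\le\kappa^{91}$, and the solution of $(\mathcal P)$ with data $(X_\kappa,B)$ satisfies $\|\hat A_{[d]}-\hat Y_{[d]}\|\le1/t$.*

**Proof.** *Step 1: construction.* Put $\omega=t^6$ and $u=\omega^{K+1}$, so that $\kappa=u^4$. Put $\tau=\kappa^8$ and $X=X_\kappa$. To column $i$ of $R$, attach
$$
(\alpha_i,\beta_i)=\begin{cases}(u,0)&\text{if it lies in }I_p,\\ (\omega^k,\omega^{-k})&\text{if it lies in }U_k,\\ (\omega^{-k},\omega^k)&\text{if it lies in }V_k.\end{cases}
$$
Let $W$ and $\gamma_{ij}$ be as in Lemma 2.4, and set
$$
J=\begin{bmatrix}I_p&-R'\\0&I_{s-p}\end{bmatrix},\qquad
G=\begin{bmatrix}u^2\operatorname{diag}(\alpha)J&0\\ \operatorname{diag}(\beta)J&I_s\end{bmatrix}.
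$$
The first $s$ columns of $G$ form $WJ$, and
$$
G^{-1}=\begin{bmatrix}u^{-2}J^{-1}\operatorname{diag}(1/\alpha_i)&0\\-u^{-2}\operatorname{diag}(\beta_i/\alpha_i)&I_s\end{bmatrix}.
$$
Since $\|J^{\pm1}\|_2\le2t$ and $u\ge t^{12}$, we have $\|G\|_2\le\kappa$ and $\|G^{-1}\|_2\le3$.

Let $h$ take the values $0,1,-2,3$ on consecutive groups of $d$, $p-d$, $s-p$ and $s$ indices. Then $h_i+h_j=0$ exactly when $i,j\le d$. With $\bar C=\operatorname{diag}(C,0)\in\mathcal S^n$, define
$$
B=u^6B_0,\qquad B_0=G^{-T}D_hG^{-1}X+G(\bar C-D_{-h})G^TX^{-1}. \tag{3.2}
$$
This gives $\|B\|\le\sqrt n\,u^6\big(9\tau^{11}\kappa+\kappa^2(t+\tau^7)\big)\le\kappa^{91}$.

*Step 2: an auxiliary problem.* Let $\bar A$ solve
$$
\min\{\|AX\|^2-2\langle\bar C,G^TAG\rangle:\ A\in\mathcal S^n,\ G^TAG\in\mathcal K_h\}. \tag{3.3}
$$
The constraint says that $J^TW^TAWJ=\operatorname{diag}(Y,0)$ for some $Y\in\mathcal S^p$ with $Y_{[d]}\succeq0$. The first $p$ rows of $J^{-1}$ form $R$, so this equation is equivalent to $W^TAW=R^TYR$.

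By Lemma 2.4, the matrix $\bar Y=(G^T\bar AG)_{[p]}$ therefore minimizes $\tilde q(Y)-2\langle C,Y\rangle$ subject to $Y_{[d]}\succeq0$, where
$$
\tilde q(Y)=\sum_{i,j}(R^TYR)_{ij}^2/\gamma_{ij}.
$$
Moreover, $\|\bar AX\|^2=\tilde q(\bar Y)$.

Call $(i,j)$ *matched* if, for some $k$, one of the two columns lies in $U_k$ and the other in $V_k$. For a matched pair, $2\le\gamma_{ij}\le2+4\omega^{-4}$, so $|1/\gamma_{ij}-1/2|\le\omega^{-2}$. For any other pair, $\max\{\alpha_i\alpha_j,\beta_i\beta_j\}\ge\omega$, so $1/\gamma_{ij}\le\omega^{-2}$.

The matched entries of $R^TYR$ are those of the matrices $U_k^TYV_k$ and their transposes. Hence
$$
|\tilde q(Y)-q(Y)|\le\omega^{-2}\|R^TYR\|^2\le t^{-6}q(Y).
$$
By (2.1), $q(\hat Y)=\langle C,\hat Y\rangle\le t^2q(\hat Y)^{1/2}$. Lemma 2.1 now gives $q(\bar Y-\hat Y)^{1/2}\le2t^{-4}$, and therefore
$$
\|\bar Y-\hat Y\|\le2t^{-3},\qquad\|\bar A\|\le\|\bar AX\|\le2t^2. \tag{3.4}
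$$

*Step 3: return to the semidefinite cone.* Put
$$
\Delta=G^T\bar AG,\qquad\Gamma=G^{-1}\operatorname{sym}(\bar AX^2)G^{-T}-\bar C .
$$
Conditions (2.1) for problem (3.3) say that $\Gamma\in\mathcal K_{-h}$ and $\langle\Delta,\Gamma\rangle=0$. By (3.4), $\|\Delta\|\le2t^2\kappa^2$ and $\|\Gamma\|\le18t^2\kappa+t$. Thus Lemma 2.3 applies with $\rho=\kappa^3$, and it shows that the matrices
$$
A:=G^{-T}(\Delta+D_h)G^{-1},\qquad S:=\operatorname{sym}((AX-B_0)X)=G(\Gamma+D_{-h})G^T
$$
are positive semidefinite, with $\langle A,S\rangle\le3n\kappa^{-5}\le\kappa^{-4}$.

The solution for the data $(X,B_0)$ is $u^{-6}\hat A$. By Lemma 2.2,
$$
\|u^6A-\hat A\|\le u^6\kappa^{-2}=u^{-2}.
$$
The first $p$ columns of $G$ are $u^3$ times those of $I_n$, so
$$
u^6A_{[d]}=(G^TAG)_{[d]}=\bar Y_{[d]}+\tau^{-1}I_d .
$$
Together with (3.4), this gives $\|\hat A_{[d]}-\hat Y_{[d]}\|\le u^{-2}+\sqrt d/\tau+2t^{-3}\le1/t$. $\square$

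### 3.2 Proof of Theorem 3.1

The condition number in Theorem 3.2 is exponential in $K$, so we must use a bounded number of equations. We store $\operatorname{vec}Z$ on the diagonal of an auxiliary matrix. To enforce diagonality, we use the fact that a symmetric matrix $M$ is diagonal if and only if $\Lambda M$ is symmetric, where $\Lambda=\operatorname{diag}(1,\dots,N)$.

If entry $l$ of $\operatorname{vec}Z$ is $Z_{ij}$, let column $l$ of $P\in\mathbb R^{d,N}$ be $e_i$ and column $l$ of $Q\in\mathbb R^{d,N}$ be $e_j$. Then $P\operatorname{diag}(x)Q^T$ is the block diagonal matrix whose entries are listed by $x$.

Let $p=d+2N$. Split $I_p=[E_0\ E_1\ E_2]$ into groups of $d,N,N$ columns, and write $Y_{ij}=E_i^TYE_j$. Let $\nu=\mu^9$, let $\mathbf 1$ be the all-ones vector, and choose the following five pairs.

| $k$ | $U_k$ | $V_k$ | $U_k^TYV_k$ |
|---|---|---|---|
| 1 | $\nu E_0$ | $[E_1\ E_2]$ | $\nu[Y_{01}\ Y_{02}]$ |
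| 2 | $\nu E_1$ | $E_2$ | $\nu Y_{12}$ |
| 3 | $\nu(E_1\Lambda+E_2)$ | $E_1-E_2$ | $\nu(\Lambda Y_{11}-Y_{22}-\Lambda Y_{12}+Y_{21})$ |
| 4 | $\nu(E_0+E_1P^T)$ | $E_0-E_1Q^T$ | $\nu(Y_{00}-PY_{11}Q^T-Y_{01}Q^T+PY_{10})$ |
| 5 | $E_1F^T$ | $E_1\mathbf 1$ | $FY_{11}\mathbf 1$ |

Counting columns gives $s=4d+8N+m+1$. Write
$$
q(Y)=\nu^2\phi(Y)^2+\|FY_{11}\mathbf 1\|^2,\qquad\phi(Y)\ge0 .
$$
Let $\pi(Y)\in\mathcal V$ be the block diagonal part of $Y_{00}$. Define $C\in\mathcal S^p$ by $\langle C,Y\rangle=b^TF\operatorname{vec}\pi(Y)$, so that $\|C\|\le\mu^2$. For $Z\in\mathcal V$, put
$$
\mathcal E(Z)=\operatorname{diag}(Z,M,\Lambda M),\qquad M=\operatorname{diag}(\operatorname{vec}Z).
$$
Then $\phi(\mathcal E(Z))=0$, $\pi(\mathcal E(Z))=Z$ and $\|\mathcal E(Z)\|\le2N\|Z\|$.

We first bound the distance from $Y$ to $\mathcal E(Z)$, where $Z=\pi(Y)$, in terms of $\phi=\phi(Y)$. The first three rows of the table give $\|\Lambda Y_{11}-Y_{22}\|\le3N\phi$. Subtracting the transpose gives $\|\Lambda Y_{11}-Y_{11}\Lambda\|\le6N\phi$. If $x$ is the diagonal of $Y_{11}$, it follows that $\|Y_{11}-\operatorname{diag}(x)\|\le6N\phi$.

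Since $\|P\|,\|Q\|\le\sqrt N$, the fourth row now gives
$$
\big(\|Y_{00}-Z\|^2+\|\operatorname{vec}Z-x\|^2\big)^{1/2}=\|Y_{00}-P\operatorname{diag}(x)Q^T\|\le9N^2\phi .
$$
Consequently,
$$
\|Y_{00}-Z\|\le9N^2\phi,\qquad\|Y_{11}-M\|\le15N^2\phi,\qquad\|Y_{22}-\Lambda M\|\le18N^3\phi. \tag{3.5}
$$
The off-diagonal blocks of $Y$ have total squared norm at most $2\phi^2$. Thus $\|Y-\mathcal E(Z)\|\le26N^3\phi$.

Next we compare $q$ with
$$
q_0(Y)=\nu^2\phi(Y)^2+\|F\operatorname{vec}\pi(Y)\|^2 .
$$
We have $\phi\le\mu^{-9}q_0(Y)^{1/2}$ and $\|Z\|\le\mu\,q_0(Y)^{1/2}$. The bounds above then give
$$
\|Y\|\le3\mu^2q_0(Y)^{1/2},\qquad\|Y_{00}\|\le2\mu\,q_0(Y)^{1/2}. \tag{3.6}
$$
In particular, $q_0$ is positive definite. By (3.5),
$$
|q(Y)^{1/2}-q_0(Y)^{1/2}|\le\|F(Y_{11}-M)\mathbf 1\|\le15\mu^{-11/2}q_0(Y)^{1/2},
$$
so $|q-q_0|\le45\mu^{-11/2}q_0\le\mu^{-4}q_0$.

Now $Y_{00}\succeq0$ implies $\pi(Y)\succeq0$, and
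$$
q_0(Y)-2\langle C,Y\rangle=\nu^2\phi(Y)^2+\|F\operatorname{vec}\pi(Y)-b\|^2-\|b\|^2 .
$$
The minimizer of this function subject to $Y_{00}\succeq0$ is therefore $\mathcal E(\hat Z)$. By (2.1), $q_0(\mathcal E(\hat Z))^{1/2}\le\|b\|\le\mu$. Lemma 2.1 and (3.6) show that the solution of (3.1) satisfies
$$
\|\hat Y_{[d]}-\hat Z\|\le2\mu\cdot2\mu^{-4}\cdot\mu=4\mu^{-2}.
$$

Finally, $n\le28\mu$, $\|R\|^2\le6\nu^2N^3+11N+\|F\|^2\le\mu^{22}$, and $\|Y\|^2\le18\mu^4q(Y)$. Theorem 3.2 thus applies with $K=5$ and $t=\mu^{11}$. It gives $\kappa=\mu^{1584}$ and
$$
\|\hat A_{[d]}-\hat Z\|\le\mu^{-11}+4\mu^{-2}\le1/\mu .
$$
The assertion about the entries of $B$ follows from (3.2) and the formula for $G^{-1}$. $\square$

**Remark 3.3.** The reduction tolerates inexact solutions. If $A\succeq0$ has objective value within $\delta^2$ of the optimum, then (2.1) gives $\|A-\hat A\|\le\|(A-\hat A)X_\kappa\|\le\delta$.

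**Remark 3.4.** The nonsymmetric problem of [2, 12] is universal too. By (2.1), the minimizer of $\|MX_\kappa^{-1}+B\|$ subject to $M+M^T\succeq0$ is $(\hat AX_\kappa-B)X_\kappa$, from which $\hat A$ can be read off.

### 3.3 Computational cost of the reduction

Formula (3.2) consists of a bounded number of sums and products of explicitly given matrices. It therefore costs $O(n^3)$ arithmetic operations. When $m=O(N)$, the matrix $B$ has as many entries as $F$, up to a constant factor.

If $F$ and $b$ have dyadic rational entries and $\mu$ is a power of two, then $B$ is dyadic. The bit length of its entries is linear in that of the input entries and in $\log\mu$. In this case $B$ can be computed in logarithmic space, since integer multiplication and iterated addition can.

## 4 Consequences for algorithms

The *threshold problem* is the following. We are given an integer $\kappa\ge1$ and a rational matrix $B$, with the promise that the solution for $(X_\kappa,B)$ has $\hat a_{11}\ge2/3$ or $\hat a_{11}\le1/3$. We must decide which inequality holds.

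**Lemma 4.1.** *Let $F,b$ be as in $(\mathcal L)$, let $r\ge1$ and $\epsilon>0$, and let $\theta\ge\max\{2,N,m,\|F\|,\|b\|,r,1/\epsilon\}$. Theorem 3.1, with $\mu=8\theta^2$, yields data $(X_\kappa,B)$ of order $O(N+m)$ with the following properties.*

1. *If $F\operatorname{vec}Z=b$ for some $Z\in\mathcal V$ with $Z\succeq0$ and $\|Z\|\le r$, then $\hat a_{11}\ge2/3$.*
2. *If $\|F\operatorname{vec}Z-b\|>\epsilon$ for all $Z\in\mathcal V$ with $Z\succeq0$ and $\|Z\|\le16r$, then $\hat a_{11}\le1/3$.*

**Proof.** Apply the theorem to the minimization of
$$
(z-1)^2+(4r)^{-2}\|Z\|^2+(4/\epsilon)^2\|F\operatorname{vec}Z-zb\|^2
$$
over $\operatorname{diag}(z,Z)\succeq0$. Its hypotheses hold with $\mu=8\theta^2\ge32$, so the optimal $z$ is within $1/32$ of $\hat a_{11}$.

In the first case the minimum is at most $1/16$, so $z\ge3/4$. In any case the minimum is at most $1$, so $\|Z\|\le4r$ and $\|F\operatorname{vec}Z-zb\|\le\epsilon/4$. In the second case this forces $z<1/4$, since otherwise $Z/z$ would violate the hypothesis. $\square$

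### 4.1 Parallel complexity

We combine Lemma 4.1 with two known sources of hard linear programs: Boolean circuits [9, 13] and refereed games [10]. For a related use of interactive proofs, see [17].

**Theorem 4.2.**

1. *The threshold problem is solvable in polynomial time and is P-hard under logarithmic-space reductions.*
2. *Let $\lambda$ bound the bit lengths of $\kappa$ and of the entries of $B$. If the threshold problem is solvable in space $(\lambda+\log n)^{O(1)}$, then* PSPACE = EXP.

**Proof.** *Part 1.* Since $\|\hat A\|\le\|B\|$, the upper bound follows from the ellipsoid method [14] and Remark 3.3.

Evaluating a circuit of NOR gates is P-complete [13]. Number its nodes $1,\dots,g$ in topological order, with values $v_k\in\{0,1\}$ and output $v_g$. Take variables $z_k\ge0$. Impose $z_k=v_k$ at the inputs, impose $z_g=1$, and at a gate $k$ with inputs $i,j$ impose
$$
z_k+z_i\le1,\qquad z_k+z_j\le1,\qquad z_k+z_i+z_j\ge1 .
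$$
Turn the inequalities into equations with nonnegative slack variables.

If $v_g=1$, the system has a solution with entries in $\{0,1\}$. Conversely, suppose a nonnegative vector has residual at most $\epsilon$. At each gate,
$$
|z_k-v_k|\le|z_i-v_i|+|z_j-v_j|+\epsilon,
$$
so $|z_k-v_k|\le(2^k-1)\epsilon$ by induction. For $\epsilon=2^{-g-5}$, this and $|z_g-1|\le\epsilon$ force $v_g=1$. Lemma 4.1 with $r=\theta=1/\epsilon$, together with Section 3.3, completes the reduction.

*Part 2.* Feige and Kilian [10] proved that every language in EXP has a refereed game. A randomized polynomial-time referee privately questions two players for polynomially many rounds and then names a winner. On words in the language, the first player has a strategy that wins with probability at least $2/3$ against every opponent. On all other words, the second player has such a strategy.

We use the sequence form of the game [18], padding all messages to a common length. A strategy is represented by a vector $x\ge0$ indexed by one player's partial transcripts. It satisfies $x_\emptyset=1$ and $\sum_jx_{\sigma ij}=x_\sigma$ for each incomplete transcript $\sigma$ and question $i$, where $j$ ranges over the answers. Write these equations as $Ex=e$.

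With strategies $x$ and $y$, the first player wins with probability $x^THy$. For complete transcripts, $H_{\sigma\sigma'}$ is the fraction of coin sequences for which the referee, given the answers in $\sigma,\sigma'$, asks the questions in them and names the first player. The other entries are zero. All entries of $E$ and $H$ are dyadic and computable in polynomial space.

Let $T\ge16$ be a power of two bounding the dimensions of $E$, with $\log T$ polynomial in the input length. For $c\ge0$, the dual of $\min\{c^Ty:Ey=e,\ y\ge0\}$ has an optimal solution with entries in $[0,\|c\|_1]$. It is given by backward induction:
$$
w_{\sigma i}=\min_j\Big(c_{\sigma ij}+\sum_{i'}w_{\sigma iji'}\Big),\qquad w_{\rm root}=c_\emptyset+\sum_iw_i .
$$
The same holds with maxima in place of minima.

Consider the following system in nonnegative variables $x,w,z,z_0$:
$$
Ex=e,\qquad E^Tw+z-H^Tx=0,\qquad e^Tw-z_0=1/2 .
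$$
For a word in the language, take the first player's good strategy $x$ and apply the preceding paragraph to $c=H^Tx$. Since $\|c\|_1\le T^2$, we obtain a solution of norm at most $T^5$.

For a word outside the language, take the second player's good strategy $y$. There is a vector $v$ with entries in $[0,T^2]$ such that $E^Tv\ge Hy$ and $e^Tv\le1/3$. If nonnegative variables have residuals $r_1,r_2,r_3$ in the three equations, then
$$
\tfrac12+r_3\le e^Tw=y^TE^Tw\le x^THy+y^Tr_2\le\tfrac13+v^Tr_1+y^Tr_2 .
$$
The residual thus has norm at least $1/(12T^3)$.

Apply Lemma 4.1 with $r=\theta=1/\epsilon=T^5$. The resulting instance has $\lambda+\log n$ polynomial in the input length. By Section 3.3, each of its bits is computable in polynomial space. Running the assumed algorithm, and recomputing these bits when needed, decides the language in polynomial space. $\square$

**Remark 4.3.** One might hope that a recursive splitting of $X$ could reach $\|(A-\hat A)X\|\le\epsilon\|B\|$ in $(\log(n\kappa/\epsilon))^{O(1)}$ steps. Suppose each step is an entrywise arithmetic operation, a product, an inversion, or a projection onto the semidefinite cone. Suppose also that the orders of the matrices and the working precision in bits are $(n\kappa/\epsilon)^{O(1)}$.

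Each such step can be performed in polylogarithmic space [6, 8]. For the projection, one uses Newman's rational approximation of $|x|$ on $[-1,1]$, which has degree $k$ and error at most $3e^{-\sqrt k}$ [21]. Space bounds add under composition. Taking $\epsilon=1/(7+7\|B\|)$, part 2 shows that such a method would imply PSPACE = EXP.

### 4.2 Exact semidefinite feasibility

**Theorem 4.4.** *Given integer $F$ and $b$, one can construct an instance of the threshold problem for which $\hat a_{11}\ge2/3$ if and only if $F\operatorname{vec}Z=b$ has a solution $Z\in\mathcal V$, $Z\succeq0$. The number of arithmetic operations is polynomial in the input length.*

**Proof.** We use the following consequence of the bounds of Basu and Roy [4]. Suppose a subset of $\mathbb R^v$ is defined by $k$ weak polynomial inequalities of degree at most five, with integer coefficients of bit length at most $\lambda$. Then a ball about the origin of radius $2^{(\lambda+k)2^{O(v)}}$ meets every connected component and contains the bounded ones.

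Write $Z=LL^T$ with $L$ block diagonal. The bound gives $r=2^{2^{\rm poly}}$ such that a feasible system has a solution of norm at most $r$. If the system is infeasible, then by compactness the set
$$
\{(L,w):\ \|LL^T\|^2\le(16r)^2,\ \ w\ge0,\ \ w\|F\operatorname{vec}(LL^T)-b\|^2\le1\}
$$
is bounded. A second application of the bound gives the hypothesis of Lemma 4.1(2) with $1/\epsilon=2^{2^{\rm poly}}$. Compute $r$, $\epsilon$ and $\theta$ by repeated squaring, and apply that lemma. $\square$

The numbers in this reduction have exponentially many bits, so the statement concerns the unit-cost model. In that model, an algorithm for the threshold problem using $n^{O(1)}$ operations would decide semidefinite feasibility in polynomial time.

### 4.3 The size of an exact formula

Call a number *$D$-constructible* if it lies in a field obtained from $\mathbb Q$ by finitely many adjunctions, each of a radical of any order or of a root of a polynomial of degree at most $D$. Starting from rational data, arithmetic operations, radicals, and eigenvalue or singular value decompositions of order at most $D$ can all be carried out within these numbers.

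Galois-theoretic obstructions of this kind go back to Bajaj [3], and general semidefinite programs are known to have large algebraic degree [22]. Theorem 3.1 transfers such an obstruction to $(\mathcal P)$, although the reduction is only approximate.

**Theorem 4.5.** *For every $k\ge3$, there are an integer $\kappa$ and a rational matrix $B$ of order $n=92k+30$ such that, for the data $(X_\kappa,B)$, the entry $\hat a_{11}$ is not $(2^k-1)$-constructible.*

**Proof.** Put $D=2^k-1$. Call a finite group *small* if its nonabelian composition factors all have order at most $D!$. Small groups are closed under subgroups, quotients and extensions.

The minimal polynomial of a $D$-constructible number has a small Galois group. Indeed, take Galois closures along the tower of adjunctions. Each relative Galois group embeds in a product of solvable groups or of copies of $S_D$.

Let $\xi$ be the smallest positive root of $x^{2^k}-3x+1$. This polynomial is irreducible, by Perron's criterion applied to its reciprocal $x^{2^k}-3x^{2^k-1}+1$. Osada [23] proved that an irreducible integer polynomial $x^l+ax+c$ with $\gcd((l-1)a,lc)=1$ has Galois group $S_l$. Our polynomial therefore has group $S_{D+1}$. This group is not small, because $(D+1)!/2>D!$.

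We use the usual repeated-squaring constraints (see [24]):
$$
x_0\ge0,\qquad\begin{bmatrix}1&x_{i-1}\\x_{i-1}&x_i\end{bmatrix}\succeq0\quad(1\le i\le k),\qquad x_k=3x_0-1 .
$$
They have the form $F\operatorname{vec}Z=b$, $Z\succeq0$, with $Z_{11}=x_0$, $d=2k+1$, $N=4k+1$ and $2k+1$ equations. Every solution has $x_i\ge\xi^{2^i}$ for all $i$, and equality throughout is feasible. The unique solution $Z^\circ$ of least norm thus has leading entry $\xi$.

Let $Z_\mu$ minimize $\|F\operatorname{vec}Z-b\|^2+\mu^{-2}\|Z\|^2$ over $Z\in\mathcal V$, $Z\succeq0$. Its norm is at most $\|Z^\circ\|$ and its residual is at most $\|Z^\circ\|/\mu$. Hence $Z_\mu\to Z^\circ$ as $\mu\to\infty$.

For large $\mu$, apply Theorem 3.1 to this problem, which has $m=6k+2$. We obtain data of order $92k+30$ with entries in $\mathbb Q[\mu,1/\mu]$. The leading entry $a(\mu)$ of the Procrustes solution tends to $\xi$.

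The function $a$ is semialgebraic over $\mathbb Q$. Hence some irreducible $f\in\mathbb Q[\mu,x]$ satisfies $f(\mu,a(\mu))=0$ for all large $\mu$. Let $\mathcal G$ be its Galois group over $\mathbb Q(\mu)$. By Hilbert's irreducibility theorem [26], there are arbitrarily large integers $\mu$ for which $f(\mu,\cdot)$ is irreducible with Galois group $\mathcal G$. It remains to show that $\mathcal G$ is not small.

Write $f=\mu^ef_0(x)+{}$terms of lower degree in $\mu$, with $f_0\neq0$. Letting $\mu\to\infty$ gives $f_0(\xi)=0$. In the splitting field of $f$, choose a discrete valuation ring lying above $\mu=\infty$. By Gauss's lemma, $\mu^{-e}f$ is a product of linear polynomials over this ring. Thus $f_0$ splits over its residue field.

That residue field is Galois over $\mathbb Q$, and its group is a quotient of the decomposition subgroup of $\mathcal G$ [25, Ch. I, §7]. It follows that $S_{D+1}$ is a quotient of a subgroup of $\mathcal G$. Hence $\mathcal G$ is not small. $\square$

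A finite procedure that solves $(\mathcal P)$ exactly with the operations above must therefore, for these $n$, decompose a matrix of order at least $2^{(n-30)/92}$. This holds however many steps it takes.

## 5 Conclusion

For invertible $X$ with one distinct singular value, the PSDP problem is an eigenvalue problem of order $n$. With two, its solutions reproduce those of all strictly convex semidefinite least squares problems to any accuracy, in linear dimension and with a polynomially bounded condition number. This limits what both exact formulas and iterative methods can achieve.

The exponents in the reduction are large, and the hard instances require a relative error that tends to zero with their size. The results therefore say nothing about moderate $\kappa$ or fixed relative accuracy. The best possible power of $\kappa$ in the iteration count remains to be determined.
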